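# Pareto Lifetimes and Aging in Stochastic Replicator Dynamics on Random Graphs of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stochastic replicator dynamics of Avrachenkov and Borkar for the clique potential of an Erdős–Rényi graph with mean degree $b\log n$. The noise level is at most $n^{-K}$, for a large constant $K$, and the process starts in local equilibrium at a random edge. On an explicit range of time scales, we prove that the total times spent in the different metastable states have a Pareto tail with an explicit index $\alpha\in(0,1)$, and that the process ages according to the arcsine law. Both laws hold up to a relative error of $10^{-6}$, which allows for a log-periodic modulation. For $b\le2$, every such index occurs, and the two-time correlation drops to zero just beyond the scale at which $\alpha$ reaches 1. All the barriers involved have the same height, so the heavy tail is entropic.

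**Key words:** stochastic replicator dynamics; metastability; Pareto law; aging; entropic traps; random graphs

**MSC:** Primary: 91A22. Secondary: 60J60; 60K37; 05C80

## 1 Introduction

Models of co-evolution typically show long quiet epochs separated by rapid reorganizations. In simulations of the Tangled Nature model, the lengths of these epochs roughly follow a power law, and their mean grows with the age of the system [12], [2].

Avrachenkov and Borkar [1] proposed a tractable model of this intermittency. It is a noisy replicator equation that becomes a Langevin equation on a sphere. For Bomze's potential [6], its metastable states are the maximal cliques of a graph. Exit times in their simulations on graphs looked exponential, and their first open problem asks how Pareto laws can arise instead. They suggest irregular potentials, with clusters of nearby metastable states, as a possible cause.

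We show that Pareto lifetimes and aging already occur for the unweighted clique potential of $G(n,p)$, when $d=np=b\log n$ and the noise is polynomially small. Freidlin–Wentzell exponents cannot detect this, because the relevant wells all have one height and the saddles between them all have another. The cause lies in the species that are nearly absent. When the population sits on an edge, each outside neighbor of that edge provides a soft direction of fluctuation, which multiplies the Gibbs weight of the well by $\sqrt3$. Edges with many neighbors therefore act as traps.

Measure time in the unit $\Theta$ of (3), and consider times of order $3^{(\zeta-1)d}$, with $\zeta>1$ subject to the explicit condition (4). Our contributions are as follows.

- (a) We reduce the diffusion, in growing dimension, to an explicit Markov chain on edges (Theorem 3.1).
- (b) For $\zeta<\sqrt3$, we show that the epochs converge along subsequences to the gaps of a semi-stable subordinator of index $\alpha=\log\zeta/\log\sqrt3$ (Theorem 5.1). This gives the arcsine and Pareto laws up to a relative error of $10^{-6}$ (Corollaries 5.1 and 5.2).
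- (c) For $\zeta>\sqrt3$, we show that the two-time correlation vanishes (Theorem 5.1).

The limit is essentially that of Bouchaud's trap model [7], and the route to aging through a clock process follows Ben Arous and Černý [3]. The closest rigorous results concern Metropolis dynamics of the random energy model [11], [13]. From Černý and Wassmer [11] we borrow the idea of relying on the spectral gap of an accelerated chain. Their proof uses independent energies, and the fact that the accelerated chain does not depend on the depths of the deep traps. Neither property holds here, since the same degrees determine the depths, the conductances and the state space. We use instead the exchangeability of the branches leaving a trap.

Spectral methods for aging appear in [9], and log-periodic effects for trapped walks in [4]. Section 3 is a quantitative form of the capacity method of [8]; see [20], [15] for reductions to Markov chains. Entropic aging in a continuous landscape, and power laws caused by demographic noise, have been studied by physicists in [10] and [19], respectively.

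Section 2 defines the model and Section 3 carries out the reduction. Section 4 analyzes the traps, Section 5 proves the limit laws, and Section 6 lists open problems.

## 2 Stochastic replicator dynamics with clique potential

### 2.1 The diffusion and the edge chain

Let $G=([n],E)$ have adjacency matrix $A$ and degrees $d_u$. Put $M=A+\frac12I$ and $Q(x)=x^TMx$ on the probability simplex. We also regard $Q$ as a function on the unit sphere of $\mathbb R^n$, through $x_i=y_i^2$. The dynamics of [1] with potential $Q/2$ is
$$dy=\tfrac18\nabla Q(y)\,dt+\epsilon\,d\widetilde W,\tag{1}$$
where $\nabla$ is the spherical gradient and $\widetilde W$ is spherical Brownian motion. With $\beta=1/(4\epsilon^2)$, the generator is $(\Delta+\beta\nabla Q\cdot\nabla)/(8\beta)$. It is reversible for $e^{\beta Q}d\sigma$, where $\sigma$ is surface measure.

**Remark:** By Itô's formula, $x_i$ has drift $x_i((Mx)_i-Q(x))+\epsilon^2(1-nx_i)$. The last term is missing from the simplex equation displayed in [1], and the Gibbs exponent stated there differs from ours by a constant factor. We use only (1).

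For an edge $uv$, the point $x^{uv}$ with mass $\frac12$ on each endpoint has $Q=3/4$. For an induced path $v,u,w$, the point $x^{u;vw}$ with masses $\frac35,\frac15,\frac15$ on $u,v,w$ has $Q=7/10$. These are the wells and the saddles. Define the disjoint sets
$$B_{uv}=\{y:\ |y_u|+|y_v|>\sqrt2\cos(1/8)\}.$$
The *local equilibrium* $\pi_e$ is the Gibbs measure conditioned on $B_e$.

Given $d>0$, put $a=\sqrt3$, $\xi_u=d_u-d$ and
$$\mu(uv)=a^{\xi_u+\xi_v},\qquad c(uv,uw)=7^{\xi_u/2}(7/5)^{(\xi_v+\xi_w)/2}.\tag{2}$$
The *edge chain* $X$ jumps from $e$ to an adjacent edge $e'$ at rate $c(e,e')/\mu(e)$. Its Dirichlet form on $\ell^2(\mu)$ is $\mathcal E(f)=\sum c(e,e')(f(e)-f(e'))^2$, summed over unordered adjacent pairs. The time unit is
$$\Theta=14\sqrt2\,\pi\,e^{\beta/20}(14/15)^{(n-1)/2}(225/343)^{d/2}.\tag{3}$$

### 2.2 The random graph and the time scales

The following assumptions are in force in Sections 4 and 5. Fix $b>0$ and $\zeta>1$ with $\zeta\ne a$. Put $\zeta_*=\min(\zeta,a)$ and assume
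$$\gamma:=1-2b(\zeta\log\zeta_*-\zeta_*+1)>0.\tag{4}$$
Note that $\gamma<1$. For $b\le2$, condition (4) holds for all $\zeta<a$ and on an interval beyond $a$.

Let $G\sim G(n,p)$ with $d=np=b\log n$, and let $t_n=3^{(\zeta-1+o(1))d}$ be deterministic. The diffusion starts from $\pi_e$, with $e$ uniform in $E$. We write $P_G$ for probability given the graph.

## 3 Reduction to the edge chain

In this section $G$ is any graph without a $K_4$, and $d$ and all degrees are at most $C_0\log n$. Thus $\mu$ and $c$ lie between $n^{-O(1)}$ and $n^{O(1)}$. An edge is *regular* if neither its endpoints nor their neighbors lie on a cycle of length 3 or 4.

We assume $\epsilon\le n^{-K}$, with $K$ large in terms of $C_0$. Put $\delta=\beta^{-3/4}$ and $\eta=\beta^{-1/8}$. A quantity is *negligible* if it is $O(\exp(-\beta^{1/5}))$. In particular, $e^{O(n\log\beta)-\Omega(\beta\delta)}$ is negligible.

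**Lemma 3.1** Let $x_u\ge x_v\ge x_w$ be the three largest coordinates of $x$. Suppose that $x_u\ge3/8$ and that $u$ lies on no triangle.

- (i) If $x_u=3/8$, then $Q(x)\le11/16$.
- (ii) If $Q(x)\ge7/10-\delta$ and $x_v-x_w\le\sqrt\delta$, then $uv,uw\in E$ and $\|\sqrt x-\sqrt{x^{u;vw}}\|=O(\sqrt\delta)$.
- (iii) If $uv\in E$, then $Q(x)\le3/4-c_0\|\sqrt x-\sqrt{x^{uv}}\|^2$, for an absolute constant $c_0>0$.

**Proof:** Write $m=x_u$, and let $q$ be the mass of the other vertices not adjacent to $u$. The neighbors of $u$ span no edge. By the Motzkin–Straus inequality [18], a $K_4$-free graph carrying mass $q$ contributes at most $\frac23q^2$ to $x^TAx$. Hence
$$x^TAx\le2(m+q)(1-m-q)+\tfrac23q^2=2m(1-m)+Y,$$
where $Y=2q(1-2m)-\frac43q^2\le\frac34(1-2m)^2$. If $m=3/8$, then $\|x\|^2\le22/64$, and (i) follows.

For (ii), let $r=1-m-x_v-x_w$. Bounding the remaining coordinates by $(1-m-r)/2$ gives
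$$Q\le\tfrac7{10}-\tfrac54(m-\tfrac35)^2-\tfrac14r(1-m)+\tfrac14(x_v-x_w)^2+Y.$$
For $3/8\le m\le1/2$, the right side is at most $7/10-1/80+\delta/4$, so $m>1/2$. Then $Y\le0$, and we obtain $m=3/5+O(\sqrt\delta)$ and $r,q=O(\delta)$. This proves (ii).

For (iii), let $R=1-m-x_v$. From $\|x\|^2\le m^2+x_v(1-m)$ we get
$$Q\le\tfrac34-(m-\tfrac12)^2-\tfrac12R(1-m)+Y.$$
If $m\ge1/2$, then $Y\le0$. Otherwise $1-2m\le\min(R,1/4)$, so $Y\le3R/16$. In both cases $3/4-Q$ is at least a constant times $(m-\frac12)^2+R$. $\Box$

We next define test functions. For a regular edge $e=uv$, let $D_e=\min(x_u,x_v)-\max_{j\notin e}x_j$. Let $H$ be the distribution function of the density proportional to $e^{-\beta s^2/4}$ on $[-\sqrt\delta,\sqrt\delta]$. Let $H_0$ be 0 below $7/10-\delta$, be 1 above $7/10-\delta/2$, and be linear in between. Set
$$\chi_e=H_0(Q)\,H(D_e)\,\mathbf 1\{\max(x_u,x_v)>3/8\}.$$
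If $D_e\ge-\sqrt\delta$ and $\max(x_u,x_v)\ge3/8$, the largest coordinate belongs to $e$. By Lemma 3.1(i), the indicator therefore creates no discontinuity, and $\chi_e$ is $O(\beta)$-Lipschitz.

On $B_e$ we have
$$0.71<(63/64)^2(3/4-1/64)\le Q\le3/4,\qquad\chi_e=1.$$
On every other $B_{e'}$ we have $\chi_e=0$.

Let $\mathcal O=\bigcup_e\{\chi_e>0\}$. For $f$ vanishing on irregular edges, put $Jf=\sum f(e)\chi_e$. Functions $g$ on the sphere will be even in each coordinate, and $\Pi g(e)$ denotes the $\sigma$-average of $g$ over $B_e$.

**Lemma 3.2** There is a multiple $\mathsf m$ of $e^{\beta Q}\sigma$ such that, with $\mathcal E_\epsilon(g)=\frac{\Theta}{8\beta}\int|\nabla g|^2d\mathsf m$, the following hold.

- (a) For regular $e$, $\mathsf m(B_e)=(1+O(\eta))\mu(e)$, and $\|\chi_e-\mathbf 1_{B_e}\|_{\mathsf m}$ is negligible.
- (b) $\mathcal E_\epsilon(Jf)\le(1+O(\eta))\mathcal E(f)+O(\eta)\|f\|_\mu^2$.
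- (c) For $g\in H_0^1(\mathcal O)$, we have $\mathcal E(\Pi g)\le(1+O(\eta))\mathcal E_\epsilon(g)$. Also, $\|(g-\Pi g(e))\mathbf 1_{B_e}\|_{\mathsf m}^2$ is at most a negligible multiple of $\mathcal E_\epsilon(g)$.

**Proof:** Near a well and a saddle, respectively, we have in orthonormal tangent coordinates
$$Q\approx\tfrac34-t^2-2\sum_j\gamma_jy_j^2,\qquad Q\approx\tfrac7{10}+\tfrac25s^2-\tfrac65t^2-2\sum_j\gamma_jy_j^2.$$
Here $j$ runs over the species absent from the critical point $x^*$, and $\gamma_j=Q(x^*)-(Mx^*)_j$. The derivatives of $Q$ are bounded independently of $n$. Within distance $O(\sqrt\delta)$, the error in $\beta Q$ is thus $O(\beta\delta^{3/2})=O(\eta)$, and the Jacobian is $1+O(\delta)$.

At $x^{uv}$, we have $\gamma_j=1/4$ for the $d_u+d_v-2$ outside neighbors, and $\gamma_j=3/4$ otherwise. At $x^{u;vw}$, it equals $1/10$ for the $d_u-2$ other neighbors of $u$, equals $1/2$ for the $d_v+d_w-2$ other neighbors of $v$ and $w$, and equals $7/10$ otherwise. Counting sign copies, the Gaussian mass of a well is
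$$\mathrm{mass}=4e^{3\beta/4}(\pi/\beta)^{\frac{n-1}2}(2/3)^{\frac{n-2}2}\,3^{\frac{d_u+d_v-2}2}.$$
At a saddle, the Gaussian integral over $\{s=0\}$, divided by $\int e^{-2\beta s^2/5}ds$, is
$$\mathrm{cap}=\tfrac8{\sqrt3}e^{7\beta/10}(\pi/\beta)^{\frac{n-3}2}(5/7)^{\frac{n-3}2}\,7^{\frac{d_u-2}2}(7/5)^{\frac{d_v+d_w-2}2}.$$
By (3), $\Theta\,\mathrm{cap}/(8\beta\,\mathrm{mass})=c(uv,uw)/\mu(uv)$. Normalize $\mathsf m$ so that the Gaussian mass becomes $\mu(uv)$.

By Lemma 3.1(ii) and (iii), the part of $\{\chi_e>0\}$ at distance more than $\sqrt\delta$ from the well has negligible mass. This gives (a).

For (b), the region $Q\le7/10-\delta/2$ contributes negligibly. Elsewhere, Lemma 3.1(ii) shows that $\nabla Jf$ vanishes except within $O(\sqrt\delta)$ of a saddle. There
$$Jf=f(uw)+(f(uv)-f(uw))H(x_v-x_w),\qquad x_v-x_w=\sqrt{8/5}\,s+O(\delta).$$
Gaussian integration bounds the contribution of this saddle to $\int|\nabla Jf|^2e^{\beta Q}d\sigma$ by $(1+O(\eta))\,\mathrm{cap}\,(f(uv)-f(uw))^2$.

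For (c), put $I=\int|\nabla g|^2e^{\beta Q}d\sigma$. A spherical cap of radius $1/8$ has Neumann Poincaré constant at most 1, by the diameter bound for convex domains of nonnegative curvature [17]. Hence
$$\int_{B_e}(g-\Pi g(e))^2d\sigma\le e^{-0.71\beta}I.\tag{5}$$
Since $Q\le3/4$ on regular $B_e$ and $\Theta=e^{0.05\beta-O(n)}$, the second claim of (c) follows.

Now fix adjacent edges $uv,uw$, at least one of them regular. Write
$$y_v=\varrho\cos(\pi/4+\psi),\qquad y_w=\varrho\sin(\pi/4+\psi),\qquad z=(y_j)_{j\ne u,v,w}.$$
Consider the tube given by $y_u>0$, $|\psi|\le\pi/4$ and $(\varrho-\sqrt{2/5})^2+|z|^2\le\delta$. In this tube,
$$Q=\tfrac7{10}-\tfrac54(\varrho^2-\tfrac25)^2+\tfrac14\varrho^4\sin^22\psi+O(|z|^2).$$
Thus $Q\ge7/10+\delta$ outside a central part $|\psi|\le C\sqrt\delta$. The two ends, where $|\psi|\ge\pi/4-1/20$, lie in $B_{uv}$ and $B_{uw}$.

Draw $(\varrho,z)$ with density proportional to $e^{\beta Q}|_{\psi=0}$. This density is at most $e^{O(n\log\beta)}$. Average $g$ over either end, with $\psi$ uniform. By (5), the result differs from the corresponding value of $\Pi g$ by a negligible multiple of $(I/\mathrm{cap})^{1/2}$.

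The two end averages differ by at most the mean of $\int|\partial_\psi g|\,d\psi$. Apply Cauchy–Schwarz with weight $e^{\beta Q}$, using $|\partial_\psi g|\le\varrho|\nabla g|$. Outside the central part, we again get a negligible multiple of $(I/\mathrm{cap})^{1/2}$. Inside it, the Gaussian expansion gives $(1+O(\eta))(I_{uvw}/\mathrm{cap})^{1/2}$, where $I_{uvw}$ is the part of $I$ coming from the eight copies of the central part.

The central parts of distinct saddles are disjoint. Minkowski's inequality over the at most $n^3$ saddles now proves the first claim of (c). $\Box$

The *label* of a point $y$ is $e$ if $y\in B_e$, and is undefined if there is no such edge.

**Theorem 3.1** Start $y$ from $\pi_e$ and $X$ from $e$. Let $0=r_0<r_1<\dots<r_k\le n^{C_0}$ have spacings at least 1. The total variation distance between the labels of $(y(\Theta r_i))_{i\le k}$ and $(X_{r_i})_{i\le k}$ is at most
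$$O(k/n)+2P(X\text{ visits an irregular edge by time }r_k).$$

**Proof:** Kill $X$ on irregular edges, and kill $y(\Theta\,\cdot)$ on leaving $\mathcal O$. Let $P_t,P_t^\epsilon$ be the resulting semigroups, and let $R,R_\epsilon$ be their resolvents at 1. For $\|f_0\|_\mu=1$, the functions $f=Rf_0$ and $g=R_\epsilon Jf_0$ minimize
$$\mathcal I(f)=\mathcal E(f)+\|f-f_0\|_\mu^2,\qquad\mathcal I_\epsilon(g)=\mathcal E_\epsilon(g)+\|g-Jf_0\|_{\mathsf m}^2.$$
Both minima are $O(1)$. By Lemma 3.2,
$$\mathcal I_\epsilon(Jf)\le\mathcal I(f)+O(\eta)\le\mathcal I(\Pi g)+O(\eta)\le\mathcal I_\epsilon(g)+O(\eta).$$
Strong convexity gives $\|R_\epsilon J-JR\|=O(\sqrt\eta)$.

For $t\ge1$, each semigroup is obtained from its resolvent by applying the function $r\mapsto e^{t-t/r}$, which is $2t$-Lipschitz on $[0,1]$. Apply the spectral theorem to the images under $J$ of the at most $n^2$ eigenvectors of $R$. This yields
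$$\|P_t^\epsilon J-JP_t\|\le n^{O(1)}\sqrt\eta\qquad(1\le t\le n^{C_0}).$$

The killed diffusion started from $\pi_e$ has density $P_t^\epsilon\mathbf 1_{B_e}/\mathsf m(B_e)$. The union of the regular $B_{e'}$ has mass $n^{O(1)}$. For large $K$, the law at time $t$, restricted to that union, is therefore within $1/n$ of $\sum_{e'}P_t(e,e')\pi_{e'}$ in total variation. Iterate using the Markov property. The mass left unaccounted for is at most the killing probability of the chain plus $O(k/n)$. $\Box$

**Remark:** Suppose $\xi_u=\xi_v=\xi>0$, and the other neighbors of $uv$ have degree near $d$. By (2), each jump rate out of $uv$ is roughly $(49/45)^{\xi/2}$. Heavy wells are thus left *faster* than typical ones. Their long lifetimes come from repeated returns, in line with the suggestion about clusters in [1].

## 4 Entropic traps on large random graphs

Put $h=d^{3/4}$ and $\kappa=\exp(-d^{4/5})$. Both $e^h$ and $1/\kappa$ are $n^{o(1)}$, and $\kappa e^{O(h)}\to0$.

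A vertex $u$ is *typical* if $|\xi_u|\le h$. Let $E_0$ be the set of edges with both endpoints typical. An edge is *good* if its endpoints and all their neighbors are typical. A *cluster* is a connected component of the edges that are not good.

**Lemma 4.1** (a) With probability $1-n^{-\omega(1)}$, all degrees are at most $d^2$, each vertex has at most $d^{3/5}$ atypical neighbors, and each cluster has at most $e^h$ edges.

(b) With probability $1-o(1)$, $G$ has no $K_4$, has maximum degree $O(d)$, and has $n^{o(1)}$ irregular edges. Moreover, $|E_0|\sim|E|\sim nd/2$, and
$$\sum_{e\in E_0}(f(e)-\nu(f))^2\le e^{O(h)}\mathcal E(f)\quad\text{for all }f,\tag{6}$$
where $\nu$ is the uniform distribution on $E_0$.

**Proof:** The degree bounds follow from Chernoff's inequality. The expected number of subtrees of $G$ with $j$ vertices is at most $n(\mathrm ed)^j$. Given such a tree with $j\le d^{2/3}$, the numbers of outside neighbors of its vertices are independent. Each deviates from $d$ by more than $h/2$ with probability $e^{-\Omega(\sqrt d)}$. So, except with probability
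$$\exp\big(O(d)-\Omega(d^{11/10})\big),$$
no connected set of at most $d^{2/3}$ vertices contains $d^{3/5}$ atypical ones. Applied to stars, this bounds the number of atypical neighbors.

Each cluster lies in one component of the graph induced on the vertices within distance 2 of an atypical vertex. Suppose this component contained a geodesic of length $\ell=\lfloor d^{2/3}/3\rfloor$. Joining every fifth vertex of the geodesic to a nearby atypical vertex would give a forbidden connected set. Hence the component has at most $d^{O(\ell)}\le e^h$ edges. This proves (a).

The counting claims in (b) follow from first moments and Chernoff's inequality. For (6), we use the bound $\|A-\mathbb EA\|=O(\sqrt d)$, which holds with high probability when $d\ge b\log n$ [16, Theorem 5.2]. Every typical vertex has between $d/2$ and $2d$ typical neighbors. Thus, for functions $\phi$ on the typical vertices with mean $\bar\phi$,
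$$\sum_{uv\in E_0}(\phi_u-\phi_v)^2\ge\tfrac d4\sum_u(\phi_u-\bar\phi)^2.$$

Let $\phi_u$ be the average of $f$ over the edges of $E_0$ at $u$. Let $D$ be the sum of $(f(e)-f(e'))^2$ over adjacent pairs in $E_0$. Then $\sum_u\sum_{e\ni u}(f(e)-\phi_u)^2\le D$, so the left side above is at most $2D$. It follows that $\sum_{E_0}(f(e)-\bar\phi)^2\le34D$. Finally, $c\ge e^{-2h}$ on adjacent pairs in $E_0$. $\Box$

We now kill $X$ at rate $\kappa/\mu(e)$ on each $e\in E_0$. Electrically, this joins each such state to a ground by a conductance $\kappa$. The killing makes the problem local, and (6) will let us remove it later.

Let $\tau$ be the killing time, and let $\mathcal C(e)$ be the effective conductance from $e$ to the ground. Starting from $e$, the total time $\tau_e$ spent at $e$ is exponential with mean $\mu(e)/\mathcal C(e)$. Let $\mathcal G(e,e')$ be the expected time spent at $e'$, divided by $\mu(e')$. This kernel is symmetric, and $\mathcal G(e,e')\le\mathcal G(e,e)=1/\mathcal C(e)$.

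**Lemma 4.2** On the event of Lemma 4.1(a), for every edge $e$,
$$\mathcal C(e)\le e^{O(h)},\qquad\sum_{e'}\mathcal G(e,e')\le n^{o(1)}(1+1/\mathcal C(e)).$$
The killed chain started at $e$ visits $n^{o(1)}$ distinct edges in expectation.

**Proof:** Every conductance at a good edge is $e^{O(h)}$. Dirichlet's principle, applied to the indicator of $e$ or of its cluster, gives the first bound.

The killing probability is at most 1, so $\sum_{e'\in E_0}\mathcal G(e,e')\le1/\kappa$. A good edge $e'$ is visited with probability $\mathcal G(e,e')\mathcal C(e')$, and it is adjacent to at most two clusters. This bounds the expected number of edges visited.

On a cluster not containing $e$, the maximum principle bounds $\mathcal G(e,\cdot)$ by its values on the adjacent good edges. On the cluster of $e$, use the bound $1/\mathcal C(e)$. Summing gives the second inequality. $\Box$

For $V:E\to[0,\infty)$, define
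$$Z(V)=\min_f\Big\{\mathcal E(f)+\kappa\sum_{E_0}(1-f)^2+\sum_EV\mu f^2\Big\}.$$
A minimizer is $f_V(e)=E_e[\exp(-\int_0^\tau V(X_t)dt);\tau<\infty]$. Testing its equation against 1 and against $f_V$ gives
$$Z(V)=\kappa\sum_{E_0}(1-f_V)=\sum_EV\mu f_V.\tag{7}$$
Write $r\,\|\,s=rs/(r+s)$, with $0\,\|\,0=0$. Keeping only the time spent at the starting edge, we obtain
$$Z(V)\le Z^0(V):=\sum_e\big(V(e)\mu(e)\big)\,\|\,\mathcal C(e).\tag{8}$$

To evaluate these sums, put $L_{uv}=d_u+d_v-2$. An edge with $L_e=L$ has weight $\mu_L=a^{L+2-2d}$. The expected number of such edges is
$$N_L=\binom n2p\;P(\mathrm{Bin}(2n-4,p)=L).$$
If $\zeta<a$, choose $L_*$ with $t_n\le\mu_{L_*}<at_n$. If $\zeta>a$, take $L_*=\lfloor2ad\rfloor$. In both cases $L_*\sim2\zeta_*d$. Let $W=\{L:|L-L_*|\le d^{9/10}\}$. Within this window, $N_L$ and $\mu_L$ vary by factors $n^{o(1)}$.

The local model of a trap is a tree with root edge $uv$ and $L$ further neighbors. Each neighbor $w$ is attached to $u$ or $v$ by a fair coin, and carries an independent Poisson($d$) Galton–Watson tree. The killed chain is defined on this tree by the same formulas, with infinity also grounded.

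Merge the edges joining $w$ to its children into one node. Let $C_w$ be the conductance from this node to the ground within the tree of $w$, with $C_w=0$ if there are no children. The degrees of $u$ and $v$ do not enter this definition. Hence the $C_w$ are i.i.d., with a law independent of $L$. Let $S_L$ be their sum.

**Lemma 4.3** Fix $\lambda>0$, and put
$$\phi(e)=\frac{\mathcal C(e)}{\mathcal C(e)+\lambda\mu(e)/t_n},\qquad\phi_L=\mathbb E\frac{S_L}{S_L+\lambda\mu_L/t_n},\qquad\Delta(e)=E_e\min(1,\tau_e'/t_n),$$
where $\tau_e'$ is the time spent away from $e$ before killing. Uniformly in $L,L'\in W$ and vertex-disjoint $e,e'$, conditioned to be edges,
$$\big|\mathbb E[\phi(e)\mid L_e=L]-\phi_L\big|\le n^{-\Omega(1)},\qquad\mathbb E[\Delta(e)\mid L_e=L]\le n^{-\Omega(1)},$$
$$\big|\mathbb E[\phi(e)\phi(e')\mid L_e=L,L_{e'}=L']-\phi_L\phi_{L'}\big|\le n^{-\Omega(1)}.$$

**Proof:** The conditioning events have probability $n^{-O(1)}$, so Lemma 4.1(a) survives the conditioning.

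*Coupling.* Run the killed chain from $e=uv$. Whenever it reaches a new edge, expose the neighborhoods of its endpoints and of their neighbors. This determines all rates at that edge. Fix a small $\vartheta_0\in(0,1/10)$. By Lemma 4.2 and Markov's inequality, with probability $1-n^{-\Omega(1)}$ at most $n^{\vartheta_0}$ edges are ever visited, and at most $n^{\vartheta_0+o(1)}$ vertices are seen.

Up to that size, the probability of meeting a vertex twice and the total error of the Poisson approximation are $O(n^{-1/2})$. We can therefore couple the whole killed trajectory with the one on the tree, with error $n^{-\Omega(1)}$. Two chains started from $e$ and $e'$, independent given $G$, couple in the same way with chains on two independent trees.

Put $\iota=(\zeta_*-1)/20$. If $\vartheta_0$ is small enough, Chernoff's inequality shows that, with probability $1-n^{-\Omega(1)}$,
$$19\iota d\le\xi_u,\xi_v\le21\iota d,\qquad|\xi_w|\le\iota d\tag{9}$$
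for every other vertex $w$ that is exposed or lies within distance 2 of $e$.

*Conductance on the tree.* Under (9), an edge $wz$ from a neighbor $w$ of $u$ to a child $z$ is joined to $e$ through $uw$ by two conductances. Each is at least
$$\big((7/5)^{18}/7\big)^{\iota d/2}=n^{\Omega(1)}.$$
The same holds at $v$. Merging all these edges with $e$ gives conductance $S_L$. Conversely, the optimal unit flow in the merged network can be fed from $e$ along these two-step paths, at an additional energy cost of $n^{-\Omega(1)}$. By the principles of Rayleigh and Thomson,
$$1/S_L\le1/\mathcal C^{\rm tree}(e)\le1/S_L+n^{-\Omega(1)}.\tag{10}$$
Since $\phi(e)=E_e\exp(-\lambda\tau_e/t_n)$ and $\mu_L\le n^{o(1)}t_n$, the coupling proves both claims about $\phi$.

*Time away from the trap.* By (9), there is a constant $\vartheta>0$ such that, with probability $1-n^{-\Omega(1)}$, every other visited edge has weight at most $n^{-2\vartheta}t_n$. By Lemma 4.2, the expected time spent on edges of such weight is at most
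$$n^{-2\vartheta+o(1)}t_n(1+1/\mathcal C(e)).$$
It remains to bound $\mathcal C(e)$ from below. We have $C_w\ge\kappa$ whenever $w$ and one of its children are typical, so
$$P(S_L<\kappa)\le2^{-L}.\tag{11}$$
By (10), (11) and the coupling, the event $\tau_e>n^\vartheta\mu(e)$ has probability $n^{-\Omega(1)}$. On a graph with $\mathcal C(e)<n^{-\vartheta}$, its probability is at least $1/3$. Hence $\mathcal C(e)\ge n^{-\vartheta}$ with probability $1-n^{-\Omega(1)}$, which proves the bound on $\Delta$. $\Box$

Define the deterministic quantities
$$z(\lambda)=\sum_{L\in W}N_L\,\mathbb E\big[(\lambda\mu_L/t_n)\,\|\,S_L\big],\qquad z_n=z(1).$$

**Theorem 4.1** We have $z_n=n^{\gamma+o(1)}$. For each fixed $\lambda>0$, in probability,
$$\frac{Z^0(\lambda/t_n)}{z(\lambda)}\to1,\qquad\sup_{V\le\lambda/t_n}\frac{Z^0(V)-Z(V)}{z_n}\to0.$$
If $\zeta<a$, then $z(a\lambda)/z(\lambda)\to\zeta$. If $\zeta>a$, then $z(\lambda)/z_n\to\lambda$.

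**Proof:** By Stirling's formula, $z_*:=N_{L_*}\mu_{L_*}/t_n=n^{\gamma+o(1)}$. By (11), $\Omega(\kappa)z_*\le z(\lambda)\le n^{o(1)}z_*$.

*Edges outside the window.* By Lemma 4.2, their contribution to $Z^0(\lambda/t_n)$ is bounded, with high probability, by a variable with mean
$$\sum_{L\notin W}N_L\min(\lambda\mu_L/t_n,\,e^{O(h)}).\tag{12}$$
The ratio $N_{L+1}/N_L$ decreases in $L$, and equals $1/\zeta_*+o(1)$ on $W$. If $\zeta<a$, then $N_L\mu_L$ decays geometrically below $L_*$, and $N_L$ decays geometrically above it. So (12) is at most $z_*e^{O(h)-\Omega(d^{9/10})}=o(z_n)$.

If $\zeta>a$, then $\mu_L/t_n=n^{-\Omega(1)}$ on $W$, and (11) gives $z(\lambda)\sim\lambda\sum_WN_L\mu_L/t_n$. This proves the last claim. The weights $N_L\mu_L$ are proportional to a binomial distribution with mean $2ad+o(1)$ and variance $O(d)$. Hence (12) is again $o(z_n)$.

*Edges inside the window.* Their contribution is $\sum\lambda\mu(e)\phi(e)/t_n$, whose mean is $(1+o(1))z(\lambda)$ by Lemma 4.3. For disjoint edges, the joint probabilities of $(L_e,L_{e'})$ on $W^2$ factor up to a relative error $n^{-1+o(1)}$, since only four vertex pairs affect both. Each edge in the window meets $O(d)$ others. Lemma 4.3 therefore bounds the variance by
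$$z_*^2\,n^{o(1)}\big(n^{-\Omega(1)}+1/N_{L_*}\big)=o(z_n^2).$$
This proves the first limit. For $V\le\lambda/t_n$, the terms of (7) and (8) at $e$ differ by $O(\mu(e)\Delta(e)/t_n)$. The sum of these bounds over the window has mean $o(z_n)$, which proves the second limit.

*Scaling for $\zeta<a$.* The function $s\mapsto r\,\|\,s$ is increasing and concave, and vanishes at 0. Thus
$$\frac{S_{L-1}}{S_L}\,(r\,\|\,S_L)\le r\,\|\,S_{L-1}\le r\,\|\,S_L.$$
By exchangeability, $\mathbb E[S_{L-1}\mid S_L]=(1-1/L)S_L$. Uniformly in $r$, we get
$$\mathbb E[r\,\|\,S_{L-1}]=(1+O(1/d))\,\mathbb E[r\,\|\,S_L].$$
Now shift the summation index in $z(a\lambda)$, using $a\mu_{L-1}=\mu_L$ and $N_{L-1}=(\zeta+o(1))N_L$. The two boundary terms are $o(z_n)$ by the estimate of (12), because Lemmas 4.2 and 4.3 give $\mathbb E[(\lambda\mu_L/t_n)\,\|\,S_L]\le e^{O(h)}$. Hence $z(a\lambda)=(\zeta+o(1))z(\lambda)$. $\Box$

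## 5 Aging and the Pareto law

When $\zeta<a$, put $\alpha=\log\zeta/\log a\in(0,1)$.

**Lemma 5.1** Let $\zeta<a$. Every subsequence has a further subsequence along which $z(\lambda)/z_n\to\Phi(\lambda)$ for all $\lambda>0$. Here $\Phi$ is the Laplace exponent of a subordinator without drift or killing. Its Lévy measure has no atoms and has tail
$$\Lambda(r)=Cr^{-\alpha}(1+\varpi(r)),\qquad\varpi(ar)=\varpi(r),\qquad|\varpi|\le3\cdot10^{-7}.\tag{13}$$

**Proof:** Each $z(\lambda)/z_n$ is the integral of $\lambda(1+s)/(1+\lambda s)$ against a probability measure on $s\in[0,\infty]$. Take a weakly convergent subsequence of these measures. By Theorem 4.1, the limit satisfies $\Phi(a\lambda)=a^\alpha\Phi(\lambda)$, which excludes mass at $0$ and $\infty$. Therefore, for some measure $\Xi$ on $(0,\infty)$,
$$\Phi(\lambda)=\int\frac{\lambda s}{1+\lambda s}\,\Xi(ds)=\lambda\int_0^\infty e^{-\lambda r}\Lambda(r)\,dr,\qquad\Lambda(r)=\int e^{-r/s}\,\Xi(ds).$$

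By uniqueness of Laplace transforms, $s^\alpha\Xi(ds)$ is periodic in $\log s$, with period $\log a$. As a function of $\log r$, the quantity $r^\alpha\Lambda(r)$ is the convolution of this positive periodic measure with $\exp(\alpha x-e^x)$.

Put $\omega=2\pi/\log a$. Relative to the mean, the $k$th Fourier coefficient of this convolution has modulus at most
$$\frac{|\Gamma(\alpha+ik\omega)|}{\Gamma(\alpha)}=\prod_{j\ge0}\Big(1+\frac{k^2\omega^2}{(\alpha+j)^2}\Big)^{-1/2}\le\Big(\frac{\pi k\omega}{\sinh\pi k\omega}\Big)^{1/2}.$$
Since $\pi\omega=35.93\ldots$, the sum over $k\ne0$ is less than $3\cdot10^{-7}$. $\Box$

If $\zeta>a$, set $\Phi(\lambda)=\lambda$. We work along a subsequence on which $z(\lambda)/z_n\to\Phi(\lambda)$. To prove convergence in probability, we may pass to almost surely convergent subsequences. We may thus fix graphs that satisfy the conclusions of Lemma 4.1 and Theorem 4.1.

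From now on $X$ is not killed. It starts from $\nu$, which is within $o(1)$ of the uniform distribution on $E$. Define the clock
$$\mathcal A(u)=\inf\Big\{t:\ \int_0^t\frac{\nu(X_r)}{\mu(X_r)}\,dr>\frac u{z_n}\Big\}$$
and, for $e\in E_0$, the operators
$$T_u^Vg(e)=E_e\Big[\exp\Big(-\int_0^{\mathcal A(u)}V(X_t)dt\Big)\,g(X_{\mathcal A(u)})\Big].$$

**Lemma 5.2** Fix $u>0$. Uniformly over $V$ with $Z(V)=O(z_n)$, the operator $T_u^V$ is within $o(1)$ of $g\mapsto e^{-uZ(V)/z_n}\nu(g)$, in operator norm on $\ell^2(\nu)$. Consequently, for $D\subset E$ and fixed $s,u>0$,
$$P(X\text{ visits }D\text{ before time }st_n)\le e^{s-u}+\frac u{z_n}\sum_{e\in D}\mathcal C(e)+o(1).\tag{14}$$

**Proof:** The semigroup $T^V$ is that of the trace on $E_0$ of the chain killed at rate $V$. Its quadratic form is $\mathcal E_V/z_n$, where $\mathcal E_V(g)$ is the minimum of $\mathcal E(f)+\sum V\mu f^2$ over extensions $f$ of $g$. Let $\Psi$ be the lowest eigenvalue of $\mathcal E_V$ on $\ell^2(\nu)$.

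By (7) and $\gamma<1$, we have $\nu(f_V)\to1$. Using $f_V$ as a test function gives $\Psi\le(1+o(1))Z(V)$. Conversely, insert $f/\nu(f)$ in the definition of $Z(V)$ and use (6). Since $\kappa e^{O(h)}\to0$,
$$Z(V)\,\nu(f)^2\le(1+o(1))\Big(\mathcal E(f)+\sum V\mu f^2\Big).\tag{15}$$

By (6), the normalized ground state has $\nu$-variance at most $e^{O(h)}\Psi/|E_0|=o(1)$. So it is close to the constant 1, and (15) gives $\Psi=(1+o(1))Z(V)$. Again by (6), every other eigenvalue is at least $|E_0|e^{-O(h)}\gg z_n$. This proves the first claim.

Taking $V=1/t_n$ gives $P(\mathcal A(u)\le st_n)\le e^{s-u}+o(1)$. Taking $V=r\mathbf 1_D$, using (8), and letting $r\to\infty$ bounds the probability of visiting $D$ before $\mathcal A(u)$. Together these give (14). $\Box$

Write $\hat X_s=X_{st_n}$. The next lemma lets us pass from time averages to fixed times.

**Lemma 5.3** For every $s>0$,
$$\lim_{r\downarrow0}\ \limsup_n\ \sup_{s\le s'\le s+r}\|\mathrm{Law}(\hat X_s)-\mathrm{Law}(\hat X_{s'})\|_{TV}=0.$$

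**Proof:** Let $\rho_s$ be the density of $\hat X_s$ with respect to $\mu$. Let $\Sigma$ be the spectral measure of $\rho_0$ for minus the generator of $\hat X$. By (15),
$$\int\frac{\Sigma(dx)}{1+x}=\sup_f\frac{\nu(f)^2}{t_n\mathcal E(f)+\|f\|_\mu^2}\le\frac{1+o(1)}{t_nz_n}.$$
The function $x^2(1+x)e^{-2s'x}$ is bounded uniformly for $s'\ge s$. Hence
$$\|\rho_{s'}-\rho_s\|_\mu\le C_s(s'-s)(t_nz_n)^{-1/2}.$$

Let $D=\{e:\mu(e)>Rt_n\mathcal C(e)\}$. By the definition of $Z^0$,
$$\mu(E\setminus D)\le(1+R)\,t_nZ^0(1/t_n),\qquad\sum_{e\in D}\mathcal C(e)\le2Z^0\big(1/(Rt_n)\big).$$
Use Cauchy–Schwarz outside $D$, and (14) on $D$. For $r\le1$, the total variation distance is at most
$$C_s'\,r\sqrt{1+R}+e^{s+1-u}+2u\,\Phi(1/R)+o(1).$$
Choose $u$ large, then $R$ large, and then $r$ small. $\Box$

Let $\mathbf e(s)$ be the label of $y(\Theta t_ns)$. Write $s\sim s'$ if $\mathbf e(s)$ and $\mathbf e(s')$ are defined and equal. A *gap* of a subordinator is a component of the complement of its closed range.

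**Theorem 5.1** There is $K=K(b)$ such that the following holds under the assumptions of Section 2.2, whenever $0<\epsilon\le n^{-K}$.

- (a) Let $\zeta<\sqrt3$. Every subsequence has a further subsequence and a driftless subordinator satisfying (13) with the following property. For all $0<s_1<\dots<s_k$, the $P_G$-law of the partition of these times by $\sim$ converges in probability to the law of their partition into gaps.
- (b) Let $\zeta>\sqrt3$. Then $P_G(s\sim s')\to0$ in probability for all $0<s<s'$.

**Proof:** The irregular edges satisfy $\sum\mathcal C(e)=n^{o(1)}=o(z_n)$. By (14), with high probability they are not visited in time $O(t_n)$. Condition (4) bounds $\zeta$ in terms of $b$, so Theorem 3.1 applies with $C_0=C_0(b)$. It therefore suffices to treat $\hat X$.

*Colored clocks.* Give the edges independent uniform colors from $\{1,\dots,q\}$. Let $\mathcal A_j(u)$ be the time spent in color $j$ before $\mathcal A(u)$. Take $V=\lambda_j/t_n$ on color $j$. Each term of $Z^0(V)$ is at most $n^{o(1)}=o(z_n)$. Chebyshev's inequality over the colors and Theorem 4.1 give, in probability,
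$$Z(V)/z_n\to\frac1q\sum_j\Phi(\lambda_j).$$
Compose the operators of Lemma 5.2 over successive intervals. This shows that $(\mathcal A_j/t_n)_j$ converges in finite-dimensional distributions to independent subordinators $(Y_j)_j$, each with exponent $\Phi/q$. Their sum $Y$ has exponent $\Phi$.

*Random times.* Let $O_j(s)$ be the time that $\hat X$ spends in color $j$ up to $s$. These functions are nondecreasing and sum to $s$, so they are 1-Lipschitz and hence tight. Every joint limit satisfies $O_j(Y(u))=Y_j(u)$, first for rational $u$, and then for all $u$ and for left limits.

In case (a), the $Y_j$ have no common jumps, and the range of $Y$ has measure zero. The limit is therefore the occupation function obtained by coloring the gaps of $Y$ independently. In case (b), the limit is $O_j(s)=s/q$.

Let $U_1,\dots,U_k$ be independent and uniform on given intervals. The joint law of the colors at these times consists of expectations of products of normalized increments of the $O_j$, so it converges. The partition by colors differs from the partition by edges, or by gaps, with probability at most $k^2/q$. Letting $q\to\infty$ proves both (a) and (b) for the random times $U_i$.

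*Fixed times.* Put $\mathsf p(s,r)=P(\hat X_s\ne\hat X_{s+r})$. Return probabilities of a reversible continuous-time chain are nonincreasing, so $\mathsf p$ is nondecreasing in $r$. By Lemma 5.3 and the Markov property, $\mathsf p$ is asymptotically equicontinuous in $s$, uniformly in $r$.

Let $U$ be uniform on $[s,s+w]$ and $U'$ uniform on $[s+2w,s+3w]$. Up to errors that vanish as $n\to\infty$ and then $w\to0$,
$$\mathsf p(s,w)\le P(\hat X_U\ne\hat X_{U'})\le\mathsf p(s,3w).$$
In case (b), the middle term tends to 1, which proves the claim.

In case (a), the limit of the middle term is at most the probability that the closed range of $Y$ meets $[s,s+3w]$. This tends to zero with $w$, because a driftless subordinator almost surely jumps over any fixed positive level [5, Chapter III]. We may thus replace each $s_i$ by a uniform point of $[s_i,s_i+w]$, both for the chain and for the limit. This proves (a). $\Box$

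**Corollary 5.1** (Aging) In case (a), fix $\theta>0$. With probability tending to one over the graph, $P_G(1\sim1+\theta)$ is within a factor $1\pm10^{-6}$ of
$$\frac{\sin\pi\alpha}{\pi}\int_0^{1/(1+\theta)}u^{\alpha-1}(1-u)^{-\alpha}\,du.\tag{16}$$

**Proof:** It suffices to treat each subsequential limit. Let $\mathcal U$ be the potential measure of the limiting subordinator. By the first passage formula [5, Chapter III], the limiting probability is $\int_0^1\Lambda(1+\theta-v)\,\mathcal U(dv)$, and
$$\int_0^s\Lambda(s-v)\,\mathcal U(dv)=1\qquad(s>0).$$
Euler's integral gives
$$(\theta+r)^{-\alpha}=\int_0^r(r-w)^{-\alpha}k_\theta(w)\,dw,\qquad k_\theta(w)=\frac{\sin\pi\alpha}{\pi}\,\frac{\theta^{1-\alpha}w^{\alpha-1}}{\theta+w}.$$
Take $r=1-v$, integrate against $\mathcal U$, and use (13) on both sides. The limiting probability equals $\int_0^1k_\theta(w)\,dw$, up to a relative error less than $7\cdot10^{-7}$. The substitution $u=w/(\theta+w)$ turns this integral into (16). $\Box$

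Define the *lifetime* of an edge $e$ as $\int_0^1\mathbf 1\{\mathbf e(s)=e\}\,ds$. Let $\mathcal N(r)$ be the number of edges with lifetime greater than $r$.

**Corollary 5.2** (Pareto law) In case (a), for every $u>1$,
$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ P\left(\Big|u^\alpha\,\frac{\mathcal N(ur)}{\mathcal N(r)}-1\Big|\le10^{-6}\right)=1.$$

**Proof:** Apply Theorem 5.1 at i.i.d. uniform times in $[0,1]$. Convergence of the resulting exchangeable partitions implies coordinatewise convergence in law of their ranked frequencies [14]. So, along subsequences, the ranked lifetimes converge to the ranked lengths of the gaps of $Y$ intersected with $[0,1]$. Almost surely none of these lengths equals $r$ or $ur$, since the Lévy measure and $\mathcal U$ have no atoms.

Let $T$ be the time at which $Y$ passes 1. The limit of $\mathcal N(r)$ differs by at most one from the number of jumps larger than $r$ before $T$. These jumps form a Poisson process of rate $\Lambda(r)$. By Doob's inequality, their number divided by $\Lambda(r)$ tends to $T$ in probability as $r\to0$.

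This convergence is uniform over all subsequential limits. Indeed, $\Phi(1)=1$ and (13) give $\Phi(\lambda)\asymp\lambda^\alpha$, so $T$ is uniformly tight in $(0,\infty)$. Finally, $|u^\alpha\Lambda(ur)/\Lambda(r)-1|<7\cdot10^{-7}$ by (13). $\Box$

## 6 Conclusions and future research

On random graphs of logarithmic mean degree, and at polynomially small noise, degree fluctuations alone give the stochastic replicator dynamics Pareto lifetimes and aging. The index increases with the time scale of observation. Where (4) allows it to pass 1, aging stops. Several questions remain open.

1. We have bounded the log-periodic factor in (13), but have not decided whether it is actually present. The critical case $\zeta=\sqrt3$ is also open.
2. Our results do not cover dense graphs, or noise with $\epsilon^{-2}$ of order $n$, which is closer to the simulations in [1]. When $d\gg\log n$, the logarithms of the well weights fluctuate much more strongly. It would be interesting to know whether this leads to the record statistics described in [2].
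3. A population started near the barycenter may first settle on an atypical edge or on a triangle. The effect of this initial descent on later aging is not known.
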